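# The Price of Competitiveness in Downward-Closed Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A truthful auction is *competitive* if no bidder becomes more likely to be served when a rival raises her bid. Abernethy, Cummings, Kumar, Morgenstern and Taggart used this property to show that revenue is robust to errors in the prior. Optimal multi-unit auctions have it. We determine, up to a factor of $\log^* n$, how much revenue it can cost under other feasibility constraints.

For $n\ge3$ single-parameter bidders with independent bounded values and any downward-closed constraint, we give a randomized competitive auction that earns a $1/(1+e\ln n)$ fraction of the optimal revenue. We also construct instances with independent values on which every competitive auction earns an $O(\log^* n/\log n)$ fraction.

The upper bound follows from a general fact: under a product prior, the vector of interim allocations is on average within a logarithmic factor of being ex post feasible. The same fact applies to $n$ independent additive bidders with $m$ services each, under any downward-closed constraint. It makes any Bayesian incentive compatible mechanism dominant-strategy truthful in expectation, losing a factor of $O(\log(nm))$ in revenue.

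## 1 Introduction

A seller who estimates her prior from data needs an auction whose revenue tolerates estimation error. Abernethy et al. [1, Definition 26 and Theorem 27] give a simple sufficient condition. They call a truthful mechanism competitive if each bidder's allocation probability is non-increasing in every other bid. For values in $[0,h]$, they prove that moving every bidder's CDF by at most $\tau$ moves the revenue of such a mechanism by at most $2n^2h\tau$.

The condition is free in the multi-unit settings of [1]. It is free in every matroid as well. There, Myerson's auction [15] with fixed tie-breaking serves a bidder of positive ironed virtual value unless the bidders ranked ahead of her span her, and a higher rival bid can only enlarge that set.

Other constraints make bidders complements. Suppose bidder 1 conflicts with bidders 2 and 3, who can be served together. A higher bid from bidder 3 can then lead the optimal auction to serve bidder 2. This raises the question we study: *how much revenue must a seller give up so that no bidder is ever helped by a stronger rival?* We call the worst-case ratio for $n$ independent bidders the *price of competitiveness*, $\mathrm{PoC}(n)$.

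### 1.1 Our Results

Our main result is that, over all downward-closed single-parameter environments with independent values and with randomized mechanisms allowed,
$$\Omega\!\left(\frac{\log n}{\log^* n}\right)\;\le\;\mathrm{PoC}(n)\;\le\;1+e\ln n .$$
Independence is essential, since with correlated values the ratio can be $\sqrt n/2$ (Fact 4).

The auction behind the upper bound (Theorem 5) gives each bidder her interim allocation in the optimal auction, scaled down according to how heavily her rivals' interim allocations load the constraint. Interim allocations ignore all coordination between bidders, so this load could conceivably be polynomial. We prove that its expectation is at most $e\ln n$, however many inequalities describe the constraint (Theorem 7).

The construction has two further consequences.

- It converts Bayesian incentive compatibility into dominant-strategy truthfulness in expectation for independent additive bidders with $m$ services each, losing a factor of $1+e\ln(nm)$ when $nm\ge3$. The downward-closed constraint is arbitrary, and each bidder's own values may be correlated.
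- For single-parameter bidders and $\epsilon\le1/2$, it makes each bidder's outcome $\epsilon$-differentially private in the other bids, losing a factor of $1/\epsilon+e\ln n$ (Corollary 5.1).

The lower bound (Theorem 8) needs a new instance. On the standard hard instance for downward-closed problems [4], serving a fixed group already loses only a factor of $O(\log n/\log\log n)$. We go further with a tree in which the constraint performs equality tests of increasing accuracy on batches of increasing size.

### 1.2 Related Work

**Monotone allocation.** With two possible values per bidder, competitiveness is the monotonicity property of contention resolution schemes [8]. Those schemes are measured against the ex ante relaxation. For general downward-closed constraints this gives polynomial losses; the optimal online guarantee, for example, is $\Theta(n^{-1/2})$ [3]. Our benchmark is the true optimum, and we know of no earlier subpolynomial bound on $\mathrm{PoC}(n)$. Our lower bounds compare a profile with a random smaller one, as in the work of Immorlica et al. [12] on cross-monotonic cost sharing.

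**Prophet inequalities.** Online allocation under downward-closed constraints loses a factor of $\tilde\Theta(\log^2 n)$ [18, 19, 22]. Online rules need not be competitive, because an early high bid can block a second bidder and thereby free a third. Rubinstein and Singla [19] also prove their lower bound with a layered tree, although theirs is built from error-correcting codes.

**Bayesian versus dominant-strategy mechanisms.** The two are equivalent for independent single-parameter bidders, but not in higher dimensions [10]. Constant-factor comparisons are known for selling items to additive bidders whose item values are independent [21, 7]. Scaling single-bidder or interim solutions to restore feasibility is an idea from [2, 5].

**Tools.** Reverse hypercontractivity is due to Borell [6], and Mossel, Oleszkiewicz and Sen [14] extended it to all product spaces. Theorem 7 was suggested by Pisier's logarithmic bound on the Rademacher projection [17]. The lower bound borrows ideas from communication complexity: sampling public coins [16], amortizing equality tests [9, 11], and letting their accuracy grow like a tower [20].

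## 2 Model and Preliminaries

There are $n$ bidders, each of whom can receive some of $m$ services. Let $N=nm$. The feasible allocations form a downward-closed family $\mathcal X$ of subsets of $[n]\times[m]$. We assume that all singletons are feasible, since any other element can be deleted.

Bidder $i$ has an additive valuation $v_i$ in a type space contained in $[0,h]^m$. Unless stated otherwise, the profile $\mathbf v$ is drawn from a product distribution $\mathbf D=D_1\times\dots\times D_n$. The *single-parameter* case has $m=1$ and type space $[0,h]$. We write $\log$ for the binary logarithm and $\log^*$ for the iterated logarithm.

A mechanism $\mathcal M=(\mathbf x,\mathbf p)$ may be randomized, but it always outputs a feasible set. Here $x_i(\mathbf v)\in[0,1]^m$ lists bidder $i$'s allocation probabilities, and $p_i(\mathbf v)\ge0$ is her expected payment. An allocation rule can be realized exactly when its values lie in $P$, the convex hull of the indicator vectors of $\mathcal X$.

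A mechanism is *truthful* if, for all bids of the others, reporting $v_i$ maximizes bidder $i$'s expected utility and makes it nonnegative. It is *Bayesian incentive compatible* (BIC) if this holds in expectation over $\mathbf v_{-i}$. Both notions thus include individual rationality. We write $\mathrm{Rev}(\mathcal M;\mathbf D)$ for the expected revenue and $\mathrm{OPT}(\mathbf D)$ for its supremum over BIC mechanisms.

**Definition 1** (Competitiveness [1] and its price). *A truthful single-parameter mechanism is competitive if $x_i(\mathbf v)$ is non-increasing in $v_j$ whenever $j\ne i$. The price of competitiveness is*
$$\mathrm{PoC}(n)=\sup_{\mathcal X,\mathbf D}\ \frac{\mathrm{OPT}(\mathbf D)}{\sup_{\mathcal M\text{ competitive}}\mathrm{Rev}(\mathcal M;\mathbf D)},$$
*where the outer supremum is over single-parameter instances with $n$ independent bidders and $\mathrm{OPT}(\mathbf D)>0$.*

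**Definition 2** (Interim vector). *Let $\bar x_i(v_i)=\mathbb E_{\mathbf v_{-i}}[x_i(\mathbf v)]$ and $\bar p_i(v_i)=\mathbb E_{\mathbf v_{-i}}[p_i(\mathbf v)]$. The interim vector is $\bar{\mathbf x}(\mathbf v)=(\bar x_1(v_1),\dots,\bar x_n(v_n))$. Replacing its $i$th block by zero gives $\bar{\mathbf x}_{-i}(\mathbf v_{-i})$.*

**Definition 3** (Load). *The load of $\mathbf x\in\mathbb R_+^N$ is $\|\mathbf x\|=\min\{t\ge0:\mathbf x\in tP\}$.*

The polytope $P$ is down-closed and contains the unit vectors. Hence there is a finite set $W\subseteq[0,1]^N$ such that
$$\|\mathbf x\|=\max_{\mathbf w\in W}\langle\mathbf w,\mathbf x\rangle\qquad\text{for all }\mathbf x\ge0.\tag{1}$$
In particular, the load is monotone and subadditive.

When every bidder has one possible positive value, we call the bidders who have that value *active*. We then write $x_i(S)$ for the allocation probability when the active set is $S$. Competitiveness gives $x_i(S)\le x_i(R)$ whenever $i\in R\subseteq S$. A first use of this inequality shows why we assume independence.

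**Fact 4.** *For $n=r^2$ there is a single-parameter instance with correlated values on which a truthful mechanism earns $r$ and every competitive mechanism earns at most $2$.*

*Proof.* Form $r$ groups of $r$ bidders, and call a set feasible if it lies within one group. Let $R$ contain one independent uniform bidder from each group, and let $G$ be an independent uniform group. The bidders in $R\cup G$ have value 1 and the rest have value 0. Serving the active bidders of a group with the most active bidders, at price 1, is truthful and earns $r$.

Now consider a competitive mechanism. Given $G$ and $i\in G$, the set $(R\setminus G)\cup\{i\}$ is distributed as $R$ conditioned on $i\in R$. The expected welfare from $G$ is therefore at most
$$\frac1r\sum_i\mathbb E[x_i(R)\mid i\in R]=\mathbb E\sum_{i\in R}x_i(R)\le1.$$
The bidders in $R\setminus G$ add at most 1, and revenue is at most welfare. $\square$

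## 3 A Competitive Auction for Downward-Closed Environments

Algorithm 1 multiplies each bidder's interim allocation and payment by a factor that she cannot influence.

---

**Algorithm 1: Scaled interim auction**

**Parameters:** interim rules $(\bar x_i,\bar p_i)$ of a BIC mechanism $\mathcal M$, offset $c\ge1$

**Input:** bid profile $\mathbf b$

1. For each $i$, set $\lambda_i\leftarrow1/\big(c+\|\bar{\mathbf x}_{-i}(\mathbf b_{-i})\|\big)$.
2. Draw a feasible set whose vector of marginals is $(\lambda_1\bar x_1(b_1),\dots,\lambda_n\bar x_n(b_n))$.
3. If $m>1$, charge bidder $i$ the amount $\lambda_i\bar p_i(b_i)$. If $m=1$, charge her $\bar p_i(b_i)/\bar x_i(b_i)$ when she is served and nothing otherwise.

---

**Theorem 5.** *Let the bidders be independent, $\mathcal X$ downward-closed, $N\ge3$, and $\mathcal M$ BIC. Then Algorithm 1 is well defined and truthful, and its expected revenue is at least*
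$$\frac{\mathrm{Rev}(\mathcal M;\mathbf D)}{c+e\ln N}.$$
*In the single-parameter case it is competitive. Consequently $\mathrm{PoC}(n)\le1+e\ln n$ for $n\ge3$.*

The proof has three steps. We bound from below the correlation between functions of two partly shared profiles. We use that bound to control the load of the interim vector. We then check incentives and revenue.

### 3.1 Reverse Hypercontractivity for Product Priors

Call $(\mathbf v,\mathbf v')$ *$\rho$-correlated* if $\mathbf v\sim\mathbf D$ and, independently for each $i$, the type $v_i'$ is copied from $v_i$ with probability $\rho$ and is otherwise redrawn from $D_i$. Write $\|f\|_p=(\mathbb Ef^p)^{1/p}$.

On the uniform Boolean cube, the next lemma is Borell's inequality [6]. On general product spaces, [14, Corollary 1.11] gives it with $p=1-\sqrt\rho$, which would lead to a loss of $\log^2N$ in Theorem 5. We therefore prove the exponent $1-\rho$ directly.

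**Lemma 6.** *Let $0<\rho<1$ and $p=1-\rho$, and let $(\mathbf v,\mathbf v')$ be $\rho$-correlated. For all bounded measurable $f,g\ge0$,*
$$\mathbb E[f(\mathbf v)g(\mathbf v')]\ge\|f\|_p\|g\|_p.$$

*Proof.* We first show that for all $a,b\ge0$,
$$\Psi(a,b):=p(a+b-1)+\rho ab-1-\frac{a^p+b^p-2}{p}\ \ge\ 0.\tag{2}$$
The function $\Psi$ is continuous and tends to infinity with $a+b$, so it has a minimizer. Its partial derivative $\partial_a\Psi=p+\rho b-a^{-\rho}$ tends to $-\infty$ as $a\downarrow0$, and similarly for $b$. A minimizer is therefore interior and satisfies
$$p+\rho b=a^{-\rho},\qquad p+\rho a=b^{-\rho}.$$

Suppose $a<b$, and let $t$ be uniform on $[a,b]$. Subtracting the two equations gives $\rho(b-a)=a^{-\rho}-b^{-\rho}$, that is, $\mathbb E[t^{-1-\rho}]=1$. Multiplying them by $a$ and $b$ respectively and then subtracting gives $p(b-a)=b^p-a^p$, that is, $\mathbb E[t^{-\rho}]=1$. Since $t^{-1-\rho}$ is a strictly convex power of $t^{-\rho}$, this contradicts Jensen's inequality.

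By symmetry $a=b$, and then $p+\rho a=a^{-\rho}$ forces $a=1$. As $\Psi(1,1)=0$, inequality (2) follows.

Now suppose there is one bidder. The claim is trivial if either norm vanishes, so normalize $\mathbb Ef^p=\mathbb Eg^p=1$. Then $\mathbb Ef\ge1$ and $\mathbb Eg\ge1$, which implies $\mathbb Ef\,\mathbb Eg\ge\mathbb Ef+\mathbb Eg-1$. By (2),
$$\mathbb E[f(v)g(v')]=p\,\mathbb Ef\,\mathbb Eg+\rho\,\mathbb E[fg]\ \ge\ \mathbb E\big[p(f+g-1)+\rho fg\big]\ \ge\ 1.$$

For more bidders, condition on $(v_1,v_1')$ and apply the induction hypothesis to the others. Then apply the one-bidder case to the functions $v_1\mapsto\|f(v_1,\cdot)\|_p$ and $v_1'\mapsto\|g(v_1',\cdot)\|_p$. $\square$

### 3.2 Ex Post Feasibility of Interim Allocations

The next statement makes no assumption about incentives or monotonicity. The idea is to take the constraint that the interim vector violates most at $\mathbf v$, and apply it to the actual allocation at a correlated profile $\mathbf v'$.

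**Theorem 7.** *Let $\mathbf D$ be a product distribution and $N\ge3$. Every allocation rule $\mathbf x$ with values in $P$ satisfies $\mathbb E\|\bar{\mathbf x}(\mathbf v)\|\le e\ln N$.*

*Proof.* Let $\mathbf w(\mathbf v)$ be the first element of $W$ that attains the maximum in (1) for $\bar{\mathbf x}(\mathbf v)$. Put $\bar w_{ij}(v_i)=\mathbb E[w_{ij}(\mathbf v)\mid v_i]$. Then
$$L:=\mathbb E\|\bar{\mathbf x}(\mathbf v)\|=\sum_{i,j}\mathbb E\big[\bar w_{ij}(v_i)\,\bar x_{ij}(v_i)\big].$$
Take $\rho=1/\ln N$, $p=1-\rho$, and a $\rho$-correlated pair $(\mathbf v,\mathbf v')$. We claim that
$$\begin{aligned}
1&\ \ge\ \sum_{i,j}\mathbb E\big[w_{ij}(\mathbf v)\,x_{ij}(\mathbf v')\big]\\
&\ \ge\ \rho\sum_{i,j}\mathbb E_{v_i}\big[\|w_{ij}(v_i,\cdot)\|_p\,\|x_{ij}(v_i,\cdot)\|_p\big]\\
&\ \ge\ \rho\sum_{i,j}\mathbb E_{v_i}\big[(\bar w_{ij}(v_i)\,\bar x_{ij}(v_i))^{1/p}\big]\\
&\ \ge\ \rho N(L/N)^{1/p}.
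\end{aligned}$$
The first line holds because $\mathbf x(\mathbf v')\in P$. For the second, restrict the $(i,j)$ term to the event that bidder $i$'s type is copied, condition on $v_i$, and apply Lemma 6 to the other bidders. The third uses $t^p\ge t$ on $[0,1]$. The fourth is Jensen's inequality.

Rearranging gives $L\le N^{\rho}\rho^{-p}\le e/\rho=e\ln N$. $\square$

### 3.3 Truthfulness and Revenue of Algorithm 1

*Proof of Theorem 5.* We begin with feasibility. Padded with zeros, $\bar x_i(b_i)$ is an average of points of $P$, so its load is at most 1. Thus for every $i$,
$$\|\bar{\mathbf x}(\mathbf b)\|\le1+\|\bar{\mathbf x}_{-i}(\mathbf b_{-i})\|\le1/\lambda_i.$$
The vector in Step 2 is dominated by $(\max_i\lambda_i)\,\bar{\mathbf x}(\mathbf b)$, whose load is at most 1. It therefore lies in $P$.

Bidder $i$'s expected payment is $\lambda_i\bar p_i(b_i)$ in both cases of Step 3, because $\bar x_i(b_i)=0$ implies $\bar p_i(b_i)=0$ by individual rationality. Her expected utility is
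$$\lambda_i\big(\langle v_i,\bar x_i(b_i)\rangle-\bar p_i(b_i)\big).$$
The factor $\lambda_i$ is positive and does not depend on $b_i$. Since $\mathcal M$ is BIC, the other factor is maximized and nonnegative at $b_i=v_i$. So the algorithm is truthful.

In the single-parameter case, BIC implies that each $\bar x_j$ is non-decreasing [15]. The load is monotone, so $\lambda_i$ is non-increasing in $b_j$ for $j\ne i$. This proves competitiveness.

Finally, $\|\bar{\mathbf x}_{-i}\|\le\|\bar{\mathbf x}\|$, so Jensen's inequality and Theorem 7 give $\mathbb E\lambda_i\ge1/(c+e\ln N)$. Since $\lambda_i$ is independent of $v_i$, the revenue is
$$\sum_i\mathbb E[\lambda_i]\,\mathbb E[\bar p_i(v_i)]\ \ge\ \frac{\mathrm{Rev}(\mathcal M;\mathbf D)}{c+e\ln N}.\qquad\square$$

A larger offset limits what a bidder learns about her rivals. The guarantee is marginal differential privacy [13], which is weaker than the joint differential privacy used in [1]. The proof is in Appendix A.1.

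**Corollary 5.1.** *In the single-parameter case of Theorem 5, let $0<\epsilon\le1/2$ and $c=1/\epsilon$. Then each bidder's allocation and payment are together $\epsilon$-differentially private with respect to any other single bid, and the revenue is at least $\mathrm{Rev}(\mathcal M;\mathbf D)/(1/\epsilon+e\ln n)$.*

## 4 A Nearly Matching Lower Bound

**Theorem 8.** *$\mathrm{PoC}(n)=\Omega(\log n/\log^*n)$, even when each bidder's distribution is supported on zero and one positive value.*

We first reduce the theorem to the existence of a combinatorial object. We then describe the equality test from which that object is built, and finally assemble the tests into a tree.

### 4.1 From Labeling Systems to Auctions

**Definition 9** (Labeling system). *A labeling system consists of a finite set $V$ of nodes, a set $\Sigma$ of $q\ge2$ labels, and functions $A_u:\Sigma^V\to\{0,1\}$ and $B_u:\Sigma^V\to(0,\infty)$ for each $u\in V$, such that:*

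- *neither $A_u$ nor $B_u$ depends on the label of $u$;*
- *$A_u$ is not identically zero;*
- *changing one label changes $B_u$ by a factor of at most $e^{5/4}$.*

*With expectations taken over uniform labelings, its mass and overlap are*
$$\mu=\sum_u\mathbb E[A_u]\,\mathbb E[B_u],\qquad\omega=\max_{y,z\in\Sigma^V}\sum_uA_u(y)B_u(z)\,\mathbf 1\{y_u=z_u\}.$$

In the instance below, the mass is a lower bound on the optimal revenue and the overlap is an upper bound on competitive revenue, both up to constants.

**Lemma 10.** *Given a labeling system, $\mathrm{PoC}(n)\ge\mu/(16\omega)$ for every $n\ge q|V|$.*

*Proof.* Create a bidder $(u,l)$ for each $u\in V$ and $l\in\Sigma$. Her value is $h_u=\mathbb E[B_u]$ with probability $1/q$ and 0 otherwise, independently of the others. Scaling all $B_u$ by one constant ensures $h_u\le h$ without changing $\mu/\omega$. The feasible sets are the subsets of the sets
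$$F(y)=\{(u,y_u):A_u(y)=1\},\qquad y\in\Sigma^V.$$
All singletons are feasible. Any remaining bidders have value 0 and can only be served alone.

*Optimal revenue.* Treat $(u,l)$ as active if she bids at least $h_u$. Independently for each $u$, choose $y_u$ uniformly among the labels of the active bidders at $u$, or uniformly from $\Sigma$ if there are none. Serve each active bidder $(u,y_u)\in F(y)$ at price $h_u$. This mechanism is truthful.

The labeling $y$ is uniform. Node $u$ has an active bidder with probability at least $1-1/e$, independently of $A_u(y)$. Hence $\mathrm{OPT}\ge(1-1/e)\mu$.

*Competitive revenue.* Let $\mathbf x$ be competitive, and let $S$ be the random active set. Draw a uniform labeling $z$. Form a set $R$ by including each bidder $(u,z_u)$ independently with probability $1/10$.

Fix a bidder $i=(u,l)$. Let $\mathbb Q_i$ be the law of $(z,R)$ conditioned on $i\in R$ and then reweighted by $B_u(z)/h_u$. This is a probability measure because $B_u$ does not depend on $z_u$. We claim that $R\sim\mathbb Q_i$ can be coupled with $S$ so that $R\subseteq S\cup\{i\}$.

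At node $u$, the set $R$ contains only $i$. Reveal $R$ at the other nodes $u'$ one at a time. Under $\mathbb Q_i$, given all other labels, each value of $z_{u'}$ has probability at most $e^{5/4}/q$. So, given the past, $R$ is either empty at $u'$ or contains one bidder there, and each bidder has probability at most
$$\frac{e^{5/4}}{10q}<\frac1{eq}.$$
On the other hand, each bidder at $u'$ is the only active one there with probability $q^{-1}(1-1/q)^{q-1}\ge1/(eq)$. We can therefore draw $S$ at $u'$ afresh and, if exactly one bidder is active, add her to $R$ with probability equal to the ratio of her two probabilities. This proves the claim.

Competitiveness now gives $\mathbb E[x_i(S\cup\{i\})]\le\mathbb E_{\mathbb Q_i}[x_i(R)]$. Since $\mathbb P[i\in R]=1/(10q)$, the expected welfare is at most
$$\sum_{i=(u,l)}\frac{h_u}{q}\,\mathbb E_{\mathbb Q_i}[x_i(R)]=10\,\mathbb E\sum_{u:\,(u,z_u)\in R}B_u(z)\,x_{(u,z_u)}(R)\ \le\ 10\,\omega.$$
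The last step holds because, for each $z$, every feasible set has total weight at most $\omega$ under the weights $B_u(z)\mathbf 1\{l=z_u\}$. Revenue is at most welfare, and $(1-1/e)/10>1/16$. $\square$

### 4.2 Batched Equality Tests

Call a node $u$ with $y_u=z_u$ a *collision*. To keep the overlap small, we arrange the nodes in a tree and let each collision shrink the weights below it by a factor $1-\gamma$. Comparing long labels immediately would make our tree too wide. We therefore compare a short prefix first. Later, for a whole batch of nodes at once, we undo that comparison and replace it with a longer one.

The next lemma carries out one such replacement. Each of its terms will become a branch of the tree, and the lengths $\ell_r$ will control the tree's width. The proof is in Appendix A.2.

**Lemma 11.** *Let $\Sigma$ be the set of bit strings of some fixed length. Let $0<\gamma\le1/16$, and let $s\ge1/\gamma$ be an integer. Let $I:\Sigma^2\to\{0,1\}$ indicate agreement on a fixed prefix of at most $s$ bits, and let $I^-$ be another such indicator or be identically zero. For $y,z\in\Sigma^s$, put*
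$$\kappa(y,z)=\prod_{t=1}^s\frac{1-\gamma I(y_t,z_t)}{1-\gamma I^-(y_t,z_t)}.$$
*There are finitely many terms $(a_r,b_r,\ell_r)$, with $a_r:\Sigma^s\to\{0,1\}$, $b_r:\Sigma^s\to(0,\infty)$ and $\ell_r\ge0$, such that for all $y,z$:*

1. *$\sum_ra_r(y)b_r(z)=\kappa(y,z)$;*
2. *changing one label of $z$ changes each $b_r(z)$ by a factor of at most $e^{5\sqrt\gamma}$;*
3. *$\sum_r2^{-\ell_r}\le1$ and $\sum_r\ell_r\,a_r(y)b_r(z)\le C(\gamma s+\log s)\,\kappa(y,z)$, where $C$ is an absolute constant.*

### 4.3 The Tree of Tests

Let $n$ be large and $J=\log^*n$. Let $k$ be the power of two in $[16J^2,32J^2)$, and set
$$\gamma=\frac1k,\qquad H=\left\lfloor\frac{c_0\,k\log n}{J}\right\rfloor,\qquad s_1=k,\qquad s_{j+1}=2^{s_j}.$$
Here $c_0>0$ is an absolute constant fixed in Lemma 14. Each $s_j$ divides $s_{j+1}$, and $s_{J+1}\ge n\ge H$.

Labels are bit strings of length $\lceil\log H\rceil$, so $H\le q<2H$. Let $I_0\equiv0$. For $1\le j\le J$, let $I_j$ indicate agreement on the first $s_j$ bits, or on the whole label if it is shorter. The *tier-$j$ test* is the family of terms given by Lemma 11 for $s=s_j$, $I=I_j$ and $I^-=I_{j-1}$.

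The tree has levels $1,\dots,H$, with the root at level 1. The *tier-$j$ blocks* are the consecutive intervals of $s_j$ levels. Consider a node at level $d<H$, with path $u_1,\dots,u_d$ from the root. For every $j\le J$ such that $s_j$ divides $d$, this node applies the tier-$j$ test to the labels of $u_{d-s_j+1},\dots,u_d$. It has one child for each way of choosing one term from each of these tests. If it applies no test, it has a single child.

For a node $u$, consider the terms chosen along the path to $u$. Let $A_u(y)$ be the product of their functions $a_r$, let $B_u(z)$ be the product of their functions $b_r$, and let $\ell(u)$ be the sum of their lengths. The functions $A_u$ and $B_u$ depend only on the labels of strict ancestors of $u$. Each such label occurs in at most one test per tier, so changing it changes $B_u$ by a factor of at most $e^{5J\sqrt\gamma}\le e^{5/4}$.

Given labelings $y$ and $z$, define a random walk down the tree. In each test it meets, the walk independently chooses term $r$ with probability $a_rb_r/\kappa$. Let $\pi_u(y,z)$ be the probability that it visits $u$.

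For levels $t<d$, let $j(t,d)$ be the largest $j\le J$ such that the tier-$j$ block containing $t$ ends before level $d$, or 0 if there is none. The blocks are nested, so on the way to level $d$ the labels at level $t$ have entered exactly the tests of tiers $1,\dots,j(t,d)$. Their factors in the kernels $\kappa$ telescope. Hence, for a node $u$ with path $u_1,\dots,u_d=u$,
$$A_u(y)B_u(z)=\pi_u(y,z)\prod_{t<d}\big(1-\gamma I_{j(t,d)}(y_{u_t},z_{u_t})\big).\tag{3}$$
We use the walk to bound the overlap, the mass and the width in turn.

**Lemma 12.** *For all $y$ and $z$, $\ \sum_uA_u(y)B_u(z)\mathbf 1\{y_u=z_u\}\le2k$.*

*Proof.* The sum is the expectation, over the walk, of the total of the products in (3) at the collisions that the walk visits. At most $k-1$ levels $t<d$ have $j(t,d)=0$, and every other earlier collision contributes a factor $1-\gamma$. The product at the $i$th collision is thus at most $(1-\gamma)^{\max\{i-k,0\}}$. Summing over $i$ gives at most $k+1/\gamma=2k$. $\square$

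**Lemma 13.** *For every level $d$, $\ \sum_{u\text{ at level }d}\mathbb E[A_u]\,\mathbb E[B_u]\ge15/16$.*

*Proof.* Let $y$ and $z$ be independent and uniform. Since $\pi_u$ does not depend on the labels of $u$, the pair of labels that the walk meets at any given level is uniform. For $j\ge1$, the indicator $I_j$ equals 1 on such a pair with probability at most $1/\min\{s_{j+1},H\}$.

At most $\min\{s_{j+1},H\}$ levels $t<d$ have $j(t,d)=j$. For $j<J$ this is because they share a tier-$(j+1)$ block with $d$, and for $j=J$ it is because $H\le s_{J+1}$. So the expected number of indicators equal to 1 in (3) is at most $J$. The expected product is therefore at least $1-\gamma J\ge15/16$. $\square$

**Lemma 14.** *If $c_0$ is small enough, then for all $y$ and $z$ the walk visits a node with $\ell(u)>\frac12\log n$ with probability at most $1/4$.*

*Proof.* The walk meets at most $H/s_j$ tests of tier $j$. By part 3 of Lemma 11, its expected total length is at most
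$$\sum_{j=1}^J\frac H{s_j}\,C(\gamma s_j+\log s_j)\ \le\ CH\,\frac{J+2\log k}{k}\ =\ O(c_0\log n).$$
Here we used that $(\log s_j)/s_j$ at least halves from one tier to the next, and that $\log k=O(J)$. Choose $c_0$ so that the expected length is at most $\frac18\log n$, and apply Markov's inequality. $\square$

*Proof of Theorem 8.* Let $V$ be the set of nodes with $\ell(u)\le\frac12\log n$ and $A_u\not\equiv0$. It is closed under taking ancestors, so the functions $A_u,B_u$ for $u\in V$ form a labeling system.

By part 3 of Lemma 11 and induction, $\sum_u2^{-\ell(u)}\le1$ on each level. Hence $V$ has at most $\sqrt n$ nodes per level, and $q|V|\le2H^2\sqrt n\le n$ for large $n$.

Lemma 12 gives $\omega\le2k$. By (3) we have $A_uB_u\le\pi_u$, so Lemma 14 shows that the discarded nodes carry mass at most $1/4$ on each level. Together with Lemma 13, this gives $\mu\ge H/2$. Lemma 10, whose instance uses two-point distributions, now yields
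$$\mathrm{PoC}(n)\ \ge\ \frac{H}{64k}\ =\ \Omega\!\left(\frac{\log n}{\log^*n}\right).\qquad\square$$

## 5 Discussion

A factor of $\log^*n$ separates our bounds, and we do not know which of them, if either, is tight. In the lower bound, this factor is the number of tiers of tests that a label passes through.

Algorithm 1 assumes access to the interim rules and to the load, and we make no claim about its running time for general constraints. Theorem 8 is not a lower bound on learning, because competitiveness is only a sufficient condition for robustness. It does show that an extension of the learning algorithms of [1] to all downward-closed environments cannot approach the optimal revenue while running only competitive auctions.

## References

[1] J. Abernethy, R. Cummings, B. Kumar, J. Morgenstern, and S. Taggart. Learning auctions with robust incentive guarantees. *NeurIPS*, 2019. Numbering follows the supplementary material.

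[2] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 2014.

[3] M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[4] M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.

[5] K. Bhawalkar, M. Mertzanidis, D. Mohan, and A. Psomas. Mechanism design via the interim relaxation. Preprint, 2024.

[6] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[7] Y. Cai, N. R. Devanur, and S. M. Weinberg. A duality based unified approach to Bayesian mechanism design. *STOC*, 2016.

[8] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

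[9] T. Feder, E. Kushilevitz, M. Naor, and N. Nisan. Amortized communication complexity. *SIAM J. Comput.*, 1995.

[10] A. Gershkov, J. K. Goeree, A. Kushnir, B. Moldovanu, and X. Shi. On the equivalence of Bayesian and dominant strategy implementation. *Econometrica*, 2013.

[11] J. Håstad and A. Wigderson. The randomized communication complexity of set disjointness. *Theory of Computing*, 2007.

[12] N. Immorlica, M. Mahdian, and V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms*, 2008.

[13] S. Kannan, J. Morgenstern, R. Rogers, and A. Roth. Private Pareto optimal exchange. *EC*, 2015.

[14] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 2013. Numbering follows arXiv:1108.1210.

[15] R. Myerson. Optimal auction design. *Math. Oper. Res.*, 1981.

[16] I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.

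[17] G. Pisier. Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle*, 1979–80.

[18] A. Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. *STOC*, 2016.

[19] A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

[20] M. Sağlam and G. Tardos. On the communication complexity of sparse set disjointness and exists-equal problems. *FOCS*, 2013.

[21] A. C.-C. Yao. An n-to-1 bidder reduction for multi-item auctions and its applications. *SODA*, 2015.

[22] H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.

## A Omitted Proofs

### A.1 Omitted Proofs in Section 3

*Proof of Corollary 5.1.* Fix $b_i$ and write $\bar x=\bar x_i(b_i)$. Bidder $i$'s payment is determined by whether she is served, so it suffices to consider that event and its complement. We may assume $\bar x>0$.

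Changing one other bid changes $1/\lambda_i$ by at most 1. Let its two values be $t\le t'\le t+1$, where $t\ge1/\epsilon\ge2$. The probabilities of being served have ratio $t'/t\le1+\epsilon$. The probabilities of not being served have ratio
$$\frac{1-\bar x/t'}{1-\bar x/t}\le1+\frac{2}{t^2}\le1+\epsilon.$$
Both ratios lie in $[1,e^\epsilon]$. The revenue bound is Theorem 5. $\square$

### A.2 Omitted Proofs in Section 4

*Proof of Lemma 11.* Only the first $s$ bits of a label matter, so we may assume $|\Sigma^s|\le2^{s^2}$. We write $\kappa$ as an expectation of products, approximate that expectation by sampling, and then correct the error exactly.

*A random factorization.* Independently for each $t\in[s]$, let $\xi_t:\Sigma\to\{\pm1\}$ assign an independent uniform sign to each prefix compared by $I$. Define $\zeta_t$ from $I^-$ in the same way and independently, with $\zeta_t\equiv0$ if $I^-\equiv0$. Put $\eta=\sqrt\gamma$ and $\eta'=\sqrt{\gamma/(1-\gamma)}$, and let
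$$f(y)=\prod_t\big(1+\eta\xi_t(y_t)\big)\big(1+\eta'\zeta_t(y_t)\big),\qquad g(z)=\prod_t\big(1-\eta\xi_t(z_t)\big)\big(1+\eta'\zeta_t(z_t)\big).$$
Both functions are positive, and
$$\mathbb E[f(y)g(z)]=\prod_t\big(1-\gamma I(y_t,z_t)\big)\Big(1+\frac{\gamma}{1-\gamma}I^-(y_t,z_t)\Big)=\kappa(y,z).$$
The moments $\mathbb Ef(y)^3$ and $\mathbb Eg(z)^3$ are at most $\big((1+3\eta^2)(1+3\eta'^2)\big)^s\le e^{7\gamma s}$. Also $\kappa\ge(1-\gamma)^s\ge e^{-2\gamma s}$.

*Truncation and sampling.* Set
$$\theta=s^{-2},\qquad\delta=\theta\eta\,e^{-2\gamma s},\qquad M=4e^{7\gamma s}/\delta.$$
Draw $U$ uniformly from $[0,M]$, independently of the signs, and let
$$a(y)=\mathbf 1\{f(y)\ge U\},\qquad b(z)=M\min\{g(z),M\}.$$
Then $0\le ab\le M^2$ and $\mathbb E[ab]=\mathbb E[\min\{f,M\}\min\{g,M\}]$. Moreover,
$$0\le fg-\min\{f,M\}\min\{g,M\}\le fg\,\mathbf 1\{\max\{f,g\}>M\}\le\frac{f^3+g^3}{M}.$$
Hence $|\mathbb E[a(y)b(z)]-\kappa(y,z)|\le\delta/2$.

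Take $K=\lceil6s^2M^4/\delta^2\rceil$ independent copies $(a^{(r)},b^{(r)})$ of $(a,b)$, and let $\hat\kappa(y,z)$ be the average of $a^{(r)}(y)b^{(r)}(z)$. By Hoeffding's inequality and a union bound, the probability that $\hat\kappa(y,z)$ is more than $\delta/2$ from its mean for some pair $(y,z)$ is at most $2\cdot4^{s^2}e^{-3s^2}<1$. We may therefore fix copies for which
$$|\hat\kappa-\kappa|\le\delta\le\theta\eta\,\kappa\qquad\text{everywhere.}$$

*Exact correction.* The remainder $\Delta=\kappa-(1-\theta)\hat\kappa$ equals $\theta\kappa+(1-\theta)(\kappa-\hat\kappa)$, so
$$(1-\eta)\,\theta\kappa\le\Delta\le(1+\eta)\,\theta\kappa.\tag{4}$$
We use two kinds of terms:

- for each $r\in[K]$, the pair $\big(a^{(r)},\,(1-\theta)b^{(r)}/K\big)$, with length $1+\log K$;
- for each $y^0\in\Sigma^s$, the pair $\big(\mathbf 1\{y=y^0\},\,\Delta(y^0,z)\big)$, with length $1+s^2$.

Their products sum to $(1-\theta)\hat\kappa+\Delta=\kappa$, which is part 1.

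For part 2, recall that $\eta\le1/4$. Changing one label changes $g$, and hence $\min\{g,M\}$, by a factor of at most
$$\frac{1+\eta}{1-\eta}\cdot\frac{1+\eta'}{1-\eta'}\le e^{5\eta}.$$
It changes $\kappa(y^0,\cdot)$ by a factor of at most $(1-\gamma)^{-2}$. By (4), it therefore changes $\Delta(y^0,\cdot)$ by a factor of at most $(1-\gamma)^{-2}(1+\eta)/(1-\eta)\le e^{5\eta}$.

For part 3, each kind of term contributes at most $1/2$ to $\sum_r2^{-\ell_r}$. Since $1/\eta\le\sqrt s$, we have $\log K=O(\gamma s+\log s)$. Finally,
$$\sum_r\ell_r\,a_r(y)b_r(z)\le(1+\log K)\,\kappa+(1+s^2)\,2\theta\kappa\le(5+\log K)\,\kappa.\qquad\square$$
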